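\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{Re}}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Central limit theorems for irreducible balanced urns by coupling with independent draws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the joint limit theorem of Basak and Dasgupta for an urn with finitely many colors, initial mass one, and a fixed irreducible stochastic replacement matrix. After the draws are coupled with an i.i.d.\ sequence, the normalized linear combinations for the three types of nonprincipal eigenvalues are close in $L^2$ to functions of three disjoint sets of independent variables. This gives the independence of their limits. The two normal limits follow from the classical central limit theorem. Complex eigenvalues and arbitrary Jordan blocks are included.
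\end{abstract}

{\bf Keywords and Phrases:} Urn models, Central limit theorem, Coupling.

{\bf 2020 Subject classification:} Primary: 60F05; Secondary: 60C05, 60G42.

\section{Introduction}

Let $\R$ be an irreducible stochastic matrix with stationary distribution $\pi$, and take it as the replacement matrix of an urn, at first with four colors. The column vector $\W_n$ lists the amounts of the colors after $n$ trials, and a prime denotes transposition. The initial composition $\W_0$ is a probability vector, possibly random, for instance a single ball of any color. At trial $k$ a color is drawn according to the probabilities $\W_{k-1}/k$, and its row of $\R$ is added to the urn. Assume that the nonprincipal eigenvalues are real, with $\lambda_1<1/2$, $\lambda_2=1/2$ and $\lambda_3>1/2$, and choose real right eigenvectors $\xi_1,\xi_2,\xi_3$ for them. The quantities of interest are
\[
X_n=\frac{\W_n'\xi_1}{\sqrt n},\qquad
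Y_n=\frac{\W_n'\xi_2}{\sqrt{n\log n}},\qquad
Z_n=\frac{\W_n'\xi_3}{\prod_{k=1}^n(1+\lambda_3/k)} .
\]
For two colors these rates appear in Freedman \cite{freedman} and Gouet \cite{gouet}. Normal limits for more colors were obtained by Smythe \cite{smythe} and by Bai and Hu \cite{bai}. Janson \cite{janson} treats all three types of eigenvalues, for a much wider class of urns, by embedding in a branching process; see \cite{kkm} for recent work in that direction. The following joint statement is theorem 1.1 of Basak and Dasgupta \cite{bd}. We write $D_\pi$ for the diagonal matrix with diagonal $\pi$, and allow normal laws to be degenerate.

\begin{theorem}\label{th.1}
For the four-color urn above, $Z_n$ converges almost surely and in $L^2$ to a random variable $Z$. The vector $(X_n,Y_n,Z_n)$ has a weak limit $(X,Y,Z)$ with independent components, in which $X$ and $Y$ are centered normal with variances
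\[
\sigma_1^2=\frac{\lambda_1^2}{1-2\lambda_1}\,\xi_1'D_\pi\xi_1,
\qquad \sigma_2^2=\frac14\,\xi_2'D_\pi\xi_2 .
\]
\end{theorem}

The proof in \cite{bd} iterates conditional characteristic functions backwards, follows six conditional second moments through the iteration, and uses Gouet's strong law \cite{gouet2}. The shortest alternative known to us is the martingale method, versions of which are in \cite{bai,jmv,laulin,muller,zhang}. There one estimates products of the matrices $I+\R/k$, obtains the limits of the conditional covariances from a law of large numbers, and applies a martingale central limit theorem. To reach theorem \ref{th.1} in that way one also computes the cross covariance of $X_n$ and $Y_n$, and uses stable convergence \cite[Chapter 3]{hh} to separate them from $Z$.

Our proof needs no conditional covariances, no martingale central limit theorem, no stable convergence and no earlier result on urns. We generate the urn and an i.i.d.\ sequence of colors from the same uniform variables $U_k$. One second moment inequality, used twice, replaces $X_n$ and $Y_n$ by sums of independent terms. Up to errors that vanish in $L^2$, the variables $Z_n$, $Y_n$ and $X_n$ then involve only the $U_k$ with
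\[
k\le\log n,\qquad \log n<k\le n/\log n,\qquad n/\log n<k\le n,
\]
respectively. These ranges are disjoint, so the limits are independent.

The contribution is this proof, whose ingredients have precedents. Expansion (\ref{expand}) is a variant, with powers in place of products, of the one in \cite{bai} and \cite[(4.11)]{janson2}. The latter paper derives an $L^2$ law of large numbers from it, as we do in step 1, and discusses which draws produce the variance. Splitting a noise into its value at equilibrium and a small remainder is familiar in stochastic approximation \cite{pj,sz}, and coupling through common uniform variables is standard. Discarding an initial segment to gain independence is the idea behind R\'enyi's mixing limit theorems \cite{renyi}. Almost sure Gaussian counterparts of our approximation (\ref{key}) are in \cite{zhang,zh}; the proof in \cite{zhang} rests on a strong invariance principle for martingales.

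Section 2 proves theorem \ref{th.1}. Section 3 applies the same approximation to Jordan blocks, real and complex together. This gives theorem \ref{th.gen}, the general result of \cite{bd} (theorem 5.1 there). The appendix shows that dependence can occur within each of the three types.

\section{Proof of theorem 1.1}

We use two textbook limit theorems \cite{durrett}. The first is that an $L^2$-bounded martingale converges almost surely and in $L^2$. The second is the following case of Lindeberg's theorem.

\medskip\noindent
{\bf (CLT)} {\em Let $T_n$ be a finite sum of independent centered random vectors in $\mathbb{R}^m$, each bounded in norm by a constant $c_n$. If $c_n\to0$ and $\mathrm{Cov}(T_n)\to\Sigma$, then $T_n$ converges in distribution to $N(0,\Sigma)$.}
\medskip

Until subsection 2.3, $\R$ is any irreducible stochastic $q\times q$ matrix. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_2$ for the $L^2$ norm. Constants $C$ are nonrandom and do not depend on $n$, $k$ or $t$. The notation $T_n\approx T_n^*$ means $\|T_n-T_n^*\|_2\to0$.

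For $t>0$ put $t^{\R}=\exp(\R\log t)$. If $(\R-\lambda I)^d\xi=0$, then
\begin{equation}\label{power}
t^{\R}\xi=t^\lambda\sum_{j=0}^{d-1}\frac{\log^j t}{j!}(\R-\lambda I)^j\xi .
\end{equation}
The space $H=\{\xi\in\mathbb{C}^q:\pi'\xi=0\}$ is an $\R$-invariant complement of the vector $\one$ of ones. By the Perron--Frobenius theorem, the eigenvalue $1$ is algebraically simple and all eigenvalues have modulus at most $1$. So the eigenvalues of $\R$ on $H$ are the nonprincipal ones, and we can fix $\rho\in(1/2,1)$ larger than all their real parts. By (\ref{power}), for each $\xi\in H$,
\begin{equation}\label{rho}
|t^{\R}\xi|\le Ct^\rho,\qquad t\ge1 .
\end{equation}

\subsection{Main idea of the proof}

{\bf Step A: the coupling.} Let $U_1,U_2,\ldots$ be independent, uniform on $[0,1)$, and independent of $\W_0$. Put ${\cal F}_k=\sigma(\W_0,U_1,\ldots,U_k)$. Given a probability vector $p$, cut $[0,1)$ into consecutive half-open intervals of lengths $p_1,\ldots,p_q$, and let $c(p,u)$ be the $i$-th unit vector when $u$ is in the $i$-th interval. Define
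\[
\chi_k=c(\W_{k-1}/k,U_k),\qquad \W_k'=\W_{k-1}'+\chi_k'\R,\qquad \eta_k=c(\pi,U_k).
\]
Then $(\W_k)$ is the urn process, and the $\eta_k$ are i.i.d.\ with $E\eta_k=\pi$ and $E\eta_k\eta_k'=D_\pi$. Both
\[
\Delta_k=\chi_k-\W_{k-1}/k\qquad\mbox{and}\qquad \epsilon_k=\Delta_k-(\eta_k-\pi)
\]
are martingale differences. They arise from $\chi_k$ and $\chi_k-\eta_k$ by subtracting the conditional mean given ${\cal F}_{k-1}$, so
\begin{equation}\label{noise}
E|\Delta_k|^2\le1,\qquad E|\epsilon_k|^2\le E|\chi_k-\eta_k|^2=2P(\chi_k\ne\eta_k).
\end{equation}

{\bf Step B: solving the recursion.} We have
\begin{equation}\label{rec}
\W_k'=\W_{k-1}'(I+\R/k)+\Delta_k'\R .
\end{equation}
For $k\ge2$ we use $(k/(k-1))^{\R}=I+\R/k+O(k^{-2})$ and $|\W_{k-1}|\le k$ to write this as
\[
\W_k'=\W_{k-1}'\Big(\frac{k}{k-1}\Big)^{\R}+\Delta_k'\R+r_k',\qquad |r_k|\le C/k .
\]
Also $\W_1'=\Delta_1'\R+r_1'$, where $r_1'=\W_0'(I+\R)$ is bounded. Multiply the $k$-th equation on the right by $(n/k)^{\R}$ and add. The sum telescopes to
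\begin{equation}\label{expand}
\W_n'=\sum_{k=1}^n(\Delta_k'\R+r_k')(n/k)^{\R}.
\end{equation}
We shall replace $\Delta_k$ here by $\eta_k-\pi$, and drop $r_k$.

\subsection{The estimates}

Let $\beta>0$ and put $K_n=\max_{1\le t\le n}t^{-\beta}|t^{\R}\xi|$. For any square integrable martingale differences $V_k$,
\begin{equation}\label{basic}
\Big\|\sum_{k=1}^n(V_k'\R+r_k')(n/k)^{\R}\xi\Big\|_2
\le CK_nn^\beta\Big\{1+\Big(\sum_{k=1}^n\frac{E|V_k|^2}{k^{2\beta}}\Big)^{1/2}\Big\}.
\end{equation}
Indeed, $|(n/k)^{\R}\xi|\le K_n(n/k)^\beta$. The terms containing $V_k$ are orthogonal, and those containing $r_k$ have total modulus at most $CK_nn^\beta\sum_kk^{-1-\beta}$.

\medskip
{\bf Step 1: the two draws rarely differ.} Take $V_k=\Delta_k$ and $\beta=\rho$ in (\ref{basic}). Since $2\rho>1$, (\ref{rho}), (\ref{noise}) and (\ref{expand}) give $\|\W_n'\xi\|_2\le Cn^\rho$ for each $\xi\in H$.

If $\chi_k\ne\eta_k$, then for some $i<q$ the point $U_k$ lies between the $i$-th cut points of the two partitions. Let $f_i$ be the indicator vector of the first $i$ colors, and let $\zeta_i=f_i-(\pi'f_i)\one\in H$. The distance between these cut points is $|\W_{k-1}'\zeta_i|/k$. As $U_k$ is independent of $\W_{k-1}$,
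\begin{equation}\label{rare}
P(\chi_k\ne\eta_k)\le\frac1k\sum_{i<q}E|\W_{k-1}'\zeta_i|\le Ck^{\rho-1}.
\end{equation}

{\bf Step 2: passing to independent terms.} Now take $V_k=\epsilon_k$ and $\beta>\rho/2$. By (\ref{noise}) and (\ref{rare}), the sum on the right of (\ref{basic}) is at most $C\sum_kk^{\rho-1-2\beta}<\infty$. Substitute $\Delta_k=\eta_k-\pi+\epsilon_k$ in (\ref{expand}), and note that $\pi'\R(n/k)^{\R}\xi=0$ for $\xi\in H$. We obtain, for all $\xi\in H$ and $\beta>\rho/2$,
\begin{equation}\label{key}
\Big\|\W_n'\xi-\sum_{k=1}^n\eta_k'\R(n/k)^{\R}\xi\Big\|_2
\le Cn^\beta\max_{1\le t\le n}t^{-\beta}|t^{\R}\xi| .
\end{equation}
The terms of this sum are independent and centered. Because $\rho<1$, some values $\beta<1/2$ are allowed.

\subsection{Completion of proof}

Return to four colors. Each $\xi_i$ is in $H$, since $\pi'\xi_i=\lambda_i\pi'\xi_i$ and $\lambda_i\neq1$. Put
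\[
a_n=\lfloor\log n\rfloor,\qquad b_n=\lfloor n/\log n\rfloor .
\]

Let $A_n=\prod_{k=1}^n(1+\lambda_3/k)$. Bernoulli's inequality $(1+1/k)^{\lambda_3}\le1+\lambda_3/k$ gives $A_n\ge n^{\lambda_3}$. By (\ref{rec}), $Z_k-Z_{k-1}=\lambda_3\Delta_k'\xi_3/A_k$. Since $2\lambda_3>1$, $Z_n$ is an $L^2$-bounded martingale. It converges almost surely and in $L^2$ to some $Z$, and hence $Z_n\approx Z_{a_n}$.

Apply (\ref{key}) to $\xi_1$ with $\max(\lambda_1,\rho/2)<\beta<1/2$, and to $\xi_2$ with $\beta=1/2$. The errors are $O(n^\beta)$ and $O(\sqrt n)$, so
\[
X_n\approx\frac{\lambda_1}{\sqrt n}\sum_{k=1}^n(n/k)^{\lambda_1}\eta_k'\xi_1,
\qquad
Y_n\approx\frac1{2\sqrt{\log n}}\sum_{k=1}^n\frac{\eta_k'\xi_2}{\sqrt k}.
\]
The terms of both normalized sums tend to zero uniformly. The variances tend to $\sigma_1^2$ and $\sigma_2^2$, because $\sum_{k\le n}k^{-2\lambda_1}\sim n^{1-2\lambda_1}/(1-2\lambda_1)$ and $\sum_{k\le n}1/k\sim\log n$.

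Let $X_n^*$ be the part of the first sum with $b_n<k\le n$, and $Y_n^*$ the part of the second with $a_n<k\le b_n$. The omitted parts have variances
\[
O\big((b_n/n)^{1-2\lambda_1}\big)\qquad\mbox{and}\qquad O(\log\log n/\log n),
\]
which tend to zero. Thus $(X_n,Y_n,Z_n)\approx(X_n^*,Y_n^*,Z_{a_n})$, and by (CLT) the variables $X_n^*$ and $Y_n^*$ have weak limits $N(0,\sigma_1^2)$ and $N(0,\sigma_2^2)$. Finally, $X_n^*$, $Y_n^*$ and $Z_{a_n}$ are functions of disjoint sets of the independent variables $\W_0,U_1,\ldots,U_n$. Their joint law is therefore the product of their laws, and it converges to the product of the three limits. \hfill$\Box$

\section{Jordan blocks and complex eigenvalues}

Let $\R$ again be any irreducible stochastic $q\times q$ matrix. Arrange a real Jordan basis as $(\one:M_1:M_2:M_3)$, with $\R M_i=M_iG_i$. Here $G_1$, $G_2$ and $G_3$ carry the nonprincipal eigenvalues with real part less than, equal to and greater than $1/2$, respectively. Any of the three may be absent. Since $\pi'M_i=\pi'M_iG_i$ and $I-G_i$ is invertible, the columns of each $M_i$ lie in $H$. We keep $a_n$ and $b_n$ as above.

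\subsection{$\re(\lambda)<1/2$}

Put $\mathbf{X}_n=\W_n'M_1/\sqrt n$. Choose $\beta\in(\rho/2,1/2)$ larger than the real parts of the eigenvalues of $G_1$, so that $|t^{G_1}|\le Ct^\beta$ for $t\ge1$. Applying (\ref{key}) to each column of $M_1$ gives
\[
\mathbf{X}_n\approx\frac1{\sqrt n}\sum_{k=1}^n\eta_k'M_1G_1(n/k)^{G_1}.
\]
The normalized terms are bounded by $Cn^{\beta-1/2}$. The $k$-th has covariance $g(k/n)/n$, where
\[
g(x)=(x^{-G_1})'G_1'M_1'D_\pi M_1G_1x^{-G_1},\qquad |g(x)|\le Cx^{-2\beta}\quad(0<x\le1).
\]
The total covariance is $\int_0^1g(\lceil nx\rceil/n)\,dx$. By dominated convergence it tends to
\begin{equation}\label{cov1}
\Sigma_1=\int_0^1g(x)\,dx
=\int_0^\infty e^{s(G_1-I/2)'}G_1'M_1'D_\pi M_1G_1e^{s(G_1-I/2)}\,ds .
\end{equation}
The terms with $k\le b_n$ contribute at most $C\int_0^{b_n/n}x^{-2\beta}dx\to0$ to it. So the part $\mathbf{X}_n^*$ with $b_n<k\le n$ satisfies $\mathbf{X}_n\approx\mathbf{X}_n^*$, and it has weak limit $N(0,\Sigma_1)$ by (CLT).

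\subsection{$\re(\lambda)=1/2$}

Here it is easier to use the complex Jordan vectors $v_1,\ldots,v_m$ whose real and imaginary parts give the columns of $M_2$. We list them so that the conjugate of each is also in the list. Suppose $v_j$ belongs to a complex Jordan block of size $d_j$ with eigenvalue $\mu_j=1/2+i\omega_j$. Define $\mathbf{Y}_n=(Y_{n,1},\ldots,Y_{n,m})$ and vectors $w_j$ by
\begin{equation}\label{defY}
Y_{n,j}=\frac{\W_n'v_j}{\sqrt{n\log^{2d_j-1}n}},\qquad
w_j=\frac{(\R-\mu_jI)^{d_j-1}v_j}{(d_j-1)!}.
\end{equation}
Write $u_k=\log(n/k)/\log n\in[0,1]$, with the convention $0^0=1$. From (\ref{power}) and $\R w_j=\mu_jw_j$ we get, uniformly in $k\le n$,
\[
\frac{\R(n/k)^{\R}v_j}{\sqrt{n\log^{2d_j-1}n}}
=\frac{\mu_j(n/k)^{i\omega_j}u_k^{d_j-1}w_j+O(1/\log n)}{\sqrt{k\log n}} .
\]
The $O(1/\log n)$ terms are nonrandom vectors in $H$. In the sum in (\ref{key}) they produce independent centered terms, whose total variance after normalization is $O(\log^{-2}n)$. With $\beta=1/2$, the right side of (\ref{key}) is $O(\sqrt n\log^{d_j-1}n)$. Hence
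\begin{equation}\label{crit}
Y_{n,j}\approx\mu_j\sum_{k=1}^n\frac{(n/k)^{i\omega_j}u_k^{d_j-1}}{\sqrt{k\log n}}\,\eta_k'w_j .
\end{equation}
Fix $j,l$, and put $\theta=\omega_j-\omega_l$ and $h=d_j+d_l-2$. The expected product of the $j$-th sum and the conjugate of the $l$-th equals $\mu_j\overline{\mu_l}\,w_j'D_\pi\overline{w_l}$ times
\[
\frac1{\log n}\sum_{k=1}^n\frac{(n/k)^{i\theta}u_k^h}{k}
=\int_0^1u^he^{i\theta u\log n}\,du+O(1/\log n).
\]
To check this equality, regard the summand as a function of a real variable $k\in[1,n]$. Its derivative is $O(k^{-2})$ uniformly in $n\ge3$, so the sum differs from the integral over $[1,n]$ by $O(1)$. Then substitute $k=n^{1-u}$.

The last integral equals $1/(h+1)$ if $\theta=0$, and otherwise tends to zero by the Riemann--Lebesgue lemma. The expected product therefore tends to
\begin{equation}\label{cov2}
\Sigma_2(j,l)=
\begin{cases}
\dfrac{|\mu_j|^2\,w_j'D_\pi\overline{w_l}}{d_j+d_l-1}&\mbox{if }\mu_j=\mu_l,\\[2ex]
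0&\mbox{otherwise.}
\end{cases}
\end{equation}
Because the list is closed under conjugation, this gives the limits of all covariances of real and imaginary parts as well.

The $k$-th term of (\ref{crit}) is bounded by $C/\sqrt{k\log n}$. As in subsection 2.3, the part $\mathbf{Y}_n^*$ with $a_n<k\le b_n$ thus satisfies $\mathbf{Y}_n\approx\mathbf{Y}_n^*$. By (CLT), its real and imaginary parts have a jointly normal centered limit.

\subsection{$\re(\lambda)>1/2$}

Put $\mathbf{A}_n=\prod_{k=1}^n(I+G_3/k)$, which is invertible, and $\mathbf{Z}_n=\W_n'M_3\mathbf{A}_n^{-1}$. By (\ref{rec}),
\[
\mathbf{Z}_k-\mathbf{Z}_{k-1}=\Delta_k'M_3G_3\mathbf{A}_k^{-1}.
\]
Since functions of $G_3$ commute,
\[
\mathbf{A}_n^{-1}=(n+1)^{-G_3}\prod_{k=1}^n\big\{(1+1/k)^{G_3}(I+G_3/k)^{-1}\big\}.
\]
The $k$-th factor in braces is $I+O(k^{-2})$, so the product is bounded. Choose $\gamma>1/2$ smaller than the real parts of the eigenvalues of $G_3$. Then $|\mathbf{A}_n^{-1}|\le Cn^{-\gamma}$, and $\mathbf{Z}_n$ is an $L^2$-bounded martingale. In particular it converges, and $\mathbf{Z}_n\approx\mathbf{Z}_{a_n}$.

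\section{General case}

We collect the results of section 3, with the notation used there.

\begin{theorem}\label{th.gen}
Consider an urn with finitely many colors, a fixed irreducible stochastic replacement matrix $\R$, and a probability vector as initial composition. Then $(\mathbf{X}_n,\mathbf{Y}_n,\mathbf{Z}_n)$ converges in distribution to a triple $(\mathbf{X},\mathbf{Y},\mathbf{Z})$ of independent vectors, described as follows.

{\bf 1. $\re(\lambda)<1/2$:} $\mathbf{X}$ is centered normal with covariance (\ref{cov1}).

{\bf 2. $\re(\lambda)=1/2$:} The real and imaginary parts of $\mathbf{Y}$ are centered and jointly normal. Their law is determined by $E\,Y_j\overline{Y_l}=\Sigma_2(j,l)$, given in (\ref{cov2}), and by the fact that conjugate vectors $v_j$ give conjugate components.

{\bf 3. $\re(\lambda)>1/2$:} $\mathbf{Z}_n$ is an $L^2$-bounded martingale, and it converges to $\mathbf{Z}$ almost surely and in $L^2$.
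\end{theorem}

\noindent{\bf Proof.} Section 3 shows that $(\mathbf{X}_n,\mathbf{Y}_n,\mathbf{Z}_n)\approx(\mathbf{X}_n^*,\mathbf{Y}_n^*,\mathbf{Z}_{a_n})$ and identifies the limit of each vector on the right. These three vectors are independent, being functions of disjoint sets of the variables $\W_0,U_1,\ldots,U_n$. \hfill$\Box$

\medskip
Taking real and imaginary parts in part 2 gives the statement for the columns of $M_2$, with the normalization of \cite{bd}. Subsection 3.2 used only that $(\R-\mu_jI)^{d_j}v_j=0$ and that conjugate vectors have the same $d_j$. One may therefore take each $d_j$ in (\ref{defY}) to be the least such exponent. Then $w_j\ne0$, and every $Y_j$ has positive variance.

Two side remarks in the July 2005 version of \cite{bd} need adjustment. The mean of $Z$ in theorem \ref{th.1} is $E\W_0'\xi_3$, which vanishes when the first color has law $\pi$, but not for every start. Also, (\ref{cov2}) replaces the summary formula displayed after theorem 5.1 there. For a simple eigenvalue $1/2$ that formula would give $\sigma_2^2/2$, whereas section 2 of \cite{bd} finds $\sigma_2^2$, as we do.

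\section{Appendix}

It is pointed out in \cite{bd} that limits of the same type may be dependent. We verify this by examples, which are not needed for the proofs above. Label four colors by the pairs $(x,y)\in\{-1,1\}^2$, and let $\xi,\zeta,\tau$ be the vectors with entries $x$, $y$, $xy$. Together with $\one$ they are orthogonal, each with squared length $4$. The matrices below are positive and doubly stochastic, so $D_\pi=I/4$.

For $\R=\frac14\one\one'+\frac1{16}(\xi\xi'+\xi\zeta'-\zeta\zeta')$, the vectors $\xi$ and $\xi-2\zeta$ have eigenvalues $1/4$ and $-1/4$. By (\ref{cov1}), their limits have covariance $-1/16$.

For $\R=\frac12I+\frac18\one\one'+\frac1{16}\xi\zeta'$, the eigenvalue $1/2$ has a Jordan block with basis $v_1=\xi$, $v_2=4\zeta$, and another with basis $v_3=\xi+\tau$. Formula (\ref{cov2}) gives $EY_2Y_3=1/8$, although the two normalizations differ.

Finally, let $\R=\frac14(\one\one'+\lambda\xi\xi'+\mu\zeta\zeta'+\nu\tau\tau')$ with $\lambda=0.6$, $\mu=0.7$ and $0.3<\nu<0.9$. Start with one ball of color $(1,1)$, and write $\Pi_n(z)=\prod_{k=1}^n(1+z/k)$. Then $E\W_n'\tau=\Pi_n(\nu)$. Since $(\chi_n'\xi)(\chi_n'\zeta)=\chi_n'\tau$, the moments $m_n=E[(\W_n'\xi)(\W_n'\zeta)]$ satisfy
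\[
m_n=\Big(1+\frac{\lambda+\mu}{n}\Big)m_{n-1}+\frac{\lambda\mu}{n}\Pi_{n-1}(\nu),\qquad m_0=1 .
\]
By induction, $m_n=(1+\kappa)\Pi_n(\lambda+\mu)-\kappa\Pi_n(\nu)$, where $\kappa=\lambda\mu/(\lambda+\mu-\nu)$. The $L^2$ limits of $\W_n'\xi/\Pi_n(\lambda)$ and $\W_n'\zeta/\Pi_n(\mu)$ both have mean $1$. As $\nu<\lambda+\mu$, their covariance is
\[
(1+\kappa)\prod_{k=1}^\infty\frac{1+(\lambda+\mu)/k}{(1+\lambda/k)(1+\mu/k)}-1 .
\]
The product is positive and does not involve $\nu$, while $\kappa$ is strictly increasing in $\nu$. So the covariance is nonzero for all but at most one value of $\nu$.

\end{document}
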